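# On the Smallest Nuisance Weight for Item Selection in Multidimensional Computerized Adaptive Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

The weighted A-optimal item-selection rule gives weight one to intentional abilities and weight $\delta$ to nuisance abilities. Lee and Li (2026) proved that it is asymptotically optimal for fixed $\delta>0$ and finitely many reusable item types. We determine how fast $\delta$ may decrease with the test length $T$. We consider the multidimensional two-parameter logistic model with bounded item parameters, a fixed initial block of items, and maximum likelihood estimation on a compact set. With finitely many reusable types, the rule attains the optimal asymptotic weighted mean squared error on every pool if and only if $\delta T^2\to\infty$. When items have distinct parameters and the pool is rich enough that no region of it can be exhausted, the necessary and sufficient condition is $\delta T^2/\log^2T\to\infty$. Above these thresholds, information-based confidence regions for the intentional abilities are asymptotically valid, even if the limiting information is singular. At or below them, suitable pools make the rule inefficient by an arbitrarily large factor. This includes the $\mathrm A_s$- and $\mathrm D_s$-optimal rules. The logarithmic factor comes from a pool on which, with probability bounded away from zero, the information diverges in every direction while a nuisance estimate stays away from the truth.

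## 1 Introduction

In multidimensional computerized adaptive testing (MCAT), each item is chosen in light of the earlier responses in order to measure a vector of abilities. Often only some of these abilities are reported. Mulder and van der Linden (2009) called them *intentional* and the others *nuisance* abilities. Their $\mathrm A_s$- and $\mathrm D_s$-optimal rules choose the item that most reduces the estimated uncertainty in the intentional abilities.

Lee and Li (2026), building on Li and Zhao (2024), studied a weighted A-optimal rule that also gives weight $\delta$ to the nuisance variances. For finitely many reusable item types and fixed $\delta\in(0,1]$, they proved that the rule minimizes the asymptotic weighted mean squared error. Their proof uses that the gradient of the criterion has a finite condition number, namely $1/\delta$. For items with distinct parameters, they proved asymptotic normality under the assumption that the information matrix grows linearly in every direction and stabilizes.

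A tester who reports only the intentional abilities would like $\delta$ to be as small as possible. As $\delta$ decreases, however, the optimal information matrix can become singular. The nuisance abilities are then learned slowly, although their estimates still decide which items appear informative. The existing theory does not say how small $\delta$ can be.

In this paper, we answer this question under the assumptions of Section 4. The optimality theorem holds on all pools with finitely many reusable types exactly when $\delta T^2\to\infty$. It holds on all rich pools of distinct items exactly when $\delta T^2/\log^2T\to\infty$. For the necessity parts, we construct pools on which the mean squared error exceeds the optimum by any prescribed factor.

Several lines of work are close to ours.

- **Singular optimal designs.** Pázman (1974) and Atwood (1980) studied design sequences for singular criteria when the information matrices are known. Atwood also considered approximating the criterion by one that excludes singular matrices. Pázman and Pronzato (2006) showed that estimators can behave irregularly under asymptotically singular designs.
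- **Adaptive designs.** Pronzato (2010) and Freise, Gaffke, and Schwabe (2021) proved optimality of adaptive D-optimal selection, where the limit is nonsingular. Pronzato (2000) gave sufficient conditions on a vanishing exploration penalty in adaptive optimization.
- **Consistency.** Lai and Wei (1982) showed that least squares is consistent if the smallest eigenvalue of the design dominates the logarithm of the largest, and that this condition is sharp. Pronzato (2009) relaxed it for finite design spaces. Lai and Robbins (1982) showed that a plug-in control rule can settle at a wrong value. Chang and Ying (2009) gave an inconsistent adaptive test with unbounded discriminations.

Our logarithmic threshold rests on the mechanism of the Lai–Wei example. Their design was built to defeat the estimator, whereas here a standard selection rule generates such a design from bounded items. To our knowledge, no necessary and sufficient rate for the nuisance weight was previously known.

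Section 2 formulates the problem, and Section 3 describes the methods and evaluation metrics. Section 4 states the results, Section 5 presents the counterexamples, and Section 6 discusses open questions. The proofs are in the Appendices.

## 2 Problem Formulation

Item $j$ has a known discrimination vector $\alpha_j\in\mathbb R^d$ and a known difficulty $b_j$. An examinee with ability $\theta$ answers it correctly with probability
$$p_j(\theta)=\operatorname{logit}^{-1}(\alpha_j^\top\theta-b_j).$$
At step $t$, an unused item $j_t$ is chosen from the past data and a response $Y_t\in\{0,1\}$ is observed. The true ability is $\theta^*$. We partition $\theta=(\theta_I,\theta_N)$ into $d_I\ge1$ intentional and $d_N=d-d_I$ nuisance coordinates.

## 3 Methods and Evaluation Metrics

### 3.1 Ability Estimator

Let $\hat\theta_t$ be the maximum likelihood (ML) estimator over a set $\Theta$ after $t$ responses. With $w(x)=1/(2+2\cosh x)$, the item information and the cumulative information are
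$$\mathcal I_j(\theta)=w(\alpha_j^\top\theta-b_j)\,\alpha_j\alpha_j^\top,\qquad \Lambda_t(\theta)=\sum_{s\le t}\mathcal I_{j_s}(\theta).$$

### 3.2 Item-Selection Rule

For $\delta\in[0,1]$, let $B=\operatorname{diag}(I_{d_I},\sqrt\delta\,I_{d_N})$ and $\hat M_t=\Lambda_t(\hat\theta_t)$. The weighted A-optimal rule chooses $j_{t+1}$ to minimize $\operatorname{tr}[B\{\hat M_t+\mathcal I_j(\hat\theta_t)\}^{-1}B]$ among unused items. Ties are broken in any way that depends only on the past. By the Sherman–Morrison formula, the rule maximizes the gain
$$G_t(j)=\frac{|B\hat M_t^{-1}\alpha_j|^2}{1/w(\alpha_j^\top\hat\theta_t-b_j)+\alpha_j^\top\hat M_t^{-1}\alpha_j}.\tag{1}$$
At $\delta=0$ this is the $\mathrm A_s$-optimal rule, which is also the $\mathrm D_s$-optimal rule when $d_I=1$.

### 3.3 Evaluation Metrics

Let $\mathrm{MSE}_I=\mathbb E|\hat\theta_{I,T}-\theta_I^*|^2$ and $\mathrm{WMSE}_\delta=\mathbb E|B(\hat\theta_T-\theta^*)|^2$. The item parameters lie in a set $\mathcal K$. For a probability measure $\pi$ on $\mathcal K$, let $M(\pi)$ be the $\pi$-average of the item information at $\theta^*$. Our benchmark is
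$$V(\delta)=\inf_{\pi:\,M(\pi)\succ0}\operatorname{tr}\{BM(\pi)^{-1}B\}.$$
For finite $\mathcal K$ and $\delta>0$, this is the optimal value in Theorem 4.1 of Lee and Li (2026). Since $V$ is an infimum of nondecreasing affine functions of $\delta$, we have $V(\delta)\downarrow V(0)$ as $\delta\downarrow0$. Under Assumption 1 below, $0<V(0)\le V(1)<\infty$.

## 4 Sharp Thresholds for Optimality and Asymptotic Normality

Tests are indexed by $r\to\infty$. Test $r$ has pool $\mathcal J_r$, weight $\delta=\delta_r$, and length $T=T_r$, where $T_r\uparrow\infty$.

**Assumption 1.** The set $\Theta$ is compact and convex, with $\theta^*$ in its interior. The set $\mathcal K$ is compact. Every test starts with the same block of $n_0$ items, whose discrimination vectors span $\mathbb R^d$. The rule (1) is used afterwards.

**Assumption 2 (R1: reusable types).** The set $\mathcal K$ is finite, and each of its points is the parameter of at least $T_r$ items in $\mathcal J_r$.

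**Assumption 3 (R2: rich pool of distinct items).** The pools are initial segments of one sequence of items with distinct parameters. There are $\rho_r\to0$ such that every point of $\mathcal K$ is within distance $\rho_r$ of at least $T_r$ items in $\mathcal J_r$.

Assumption 3 adds a richness condition to regime R2 of Lee and Li (2026). It separates the effect of a small weight from the effect of running out of good items.

**Theorem 4.1 (Optimality above the thresholds).** *Suppose Assumption 1 holds, together with one of the following:*

- *(a) Assumption 2 and $\delta T^2\to\infty$;*
- *(b) Assumption 3 and $\delta T^2/\log^2T\to\infty$.*

*Then the following statements hold.*

1. *$T\cdot\mathrm{WMSE}_\delta-V(\delta)\to0$. If also $\delta\to0$, then $T\cdot\mathrm{MSE}_I\to V(0)$.*
2. *$\{(\hat M_T^{-1})_{II}\}^{-1/2}(\hat\theta_{I,T}-\theta_I^*)\xrightarrow{d}\mathcal N(0,I_{d_I})$.*

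*Proof.* See Appendix A.

The theorem does not assume eigenvalue growth, stabilization of the information, or uniqueness of the optimal design. The next two results show that neither rate can be lowered.

**Theorem 4.2 (Failure under R1).** *For all $C_0,R>0$, there is an instance with $d_I=d_N=1$ and four item types, satisfying Assumptions 1 and 2, such that along any sequence of tests with $\delta T^2\le C_0$,*
$$\liminf T\cdot\mathrm{MSE}_I\ge R\,V(0).$$

**Theorem 4.3 (Failure under R2).** *For all $C_0,R>0$, there is an instance with $d_I=1$ and $d_N=2$, satisfying Assumptions 1 and 3, such that the following statements hold along any sequence of tests with $\delta T^2\le C_0\log^2T$.*

1. *$\liminf T\cdot\mathrm{MSE}_I\ge R\,V(0)$.*
2. *There are $p,c>0$ such that, for all large $T$, with probability at least $p$,*
$$\lambda_{\min}\{\Lambda_T(\theta^*)\}\ge c\log T\quad\text{and}\quad|\hat\theta_{3,T}-\theta_3^*|\ge c.$$

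*Proof of Theorems 4.2 and 4.3.* See Appendix B.

**Corollary 4.4.** *Fix the sequences $T_r$ and $\delta_r$. The ratio $T\cdot\mathrm{WMSE}_\delta/V(\delta)$ tends to one on every instance satisfying Assumptions 1 and 2 if and only if $\delta T^2\to\infty$. It tends to one on every instance satisfying Assumptions 1 and 3 if and only if $\delta T^2/\log^2T\to\infty$.*

*Proof.* Sufficiency is Theorem 4.1. If the relevant quantity is bounded along a subsequence, then $\delta\to0$ and $V(\delta)\to V(0)$ along it. Apply Theorem 4.2 or 4.3 with $R=2$, and use $\mathrm{WMSE}_\delta\ge\mathrm{MSE}_I$. ∎

**Remark 4.5 (The benchmark is attained).** By Theorem 4.1, the choice $\delta=1/T$ attains $V(0)$ in both regimes. Theorems 4.2 and 4.3 therefore compare the rule with a feasible procedure on the same pool. In particular, the $\mathrm A_s$- and $\mathrm D_s$-optimal rules can be worse by any factor, in their own target $\mathrm{MSE}_I$, than the rule with $\delta=1/T$.

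**Remark 4.6 (Diverging information is not enough).** The consistency theorem of Lee and Li (2026) assumes that the smallest eigenvalue of the information grows linearly. Theorem 4.3 shows that logarithmic growth does not suffice, even for the $\mathrm D_s$-optimal rule and bounded items. On the event in Statement 2, the reported standard error of $\hat\theta_{3,T}$ tends to zero while its error does not.

## 5 The Counterexamples

In both examples, $\theta^*=0$, $\Theta=[-3,3]^d$, and all difficulties are zero. Each pool has *ordinary* items and *sharp* items, the latter with discriminations of size $H$.

| | Ordinary items | Sharp items |
|---|---|---|
| Example 1 (R1) | $(1,0)$ and $(0,1)$ | $(H,H)$ and $(0,H)$ |
| Example 2 (R2) | $(1,1,\varepsilon)$ and $(0,1,\varepsilon)$, for $\varepsilon\in[0,2]$ | $(h,0,h)$ and $(0,0,h)$, for $h\in[H,H+1]$ |

The sharp items measure $\theta_1$ very well at $\theta^*$. They appear useless, however, as long as the estimate of the last ability stays near one.

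The following explanation is informal. The nuisance term in (1) guarantees information of order $\sqrt\delta\,T$ in every direction. In Example 1, if this quantity is bounded, an unlucky initial nuisance estimate is never revised.

Example 2 is subtler, because the rule keeps collecting nuisance information. It varies $\varepsilon$ so that each new item has a predicted success probability near one half. These variations have size about $t^{-1/2}$ and accumulate information of order at least $\log T$. Since the true success probability is also one half, the responses agree with the wrong estimate and do not correct it. The nuisance term does not intervene, because the information it would enforce appears to be there already.

## 6 Discussion and Future Work

Under our assumptions, the optimality theorem for weighted A-optimal selection extends to weights just above $T^{-2}$ for reusable types and just above $T^{-2}\log^2T$ for rich pools of distinct items, and no further.

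These are worst-case asymptotic statements. The counterexample pools depend on $C_0$ and $R$, they use a prescribed initial block, and the failure event has a small fixed probability. We make no claim about how often such failures occur in operational tests.

It remains open whether the logarithmic factor is needed when $d=2$, and whether it is needed for generic smooth pools. The weight that minimizes the second-order term of $\mathrm{MSE}_I$ is also unknown.

## Appendix A: Proof of Theorem 4.1

Throughout, $r$ is large, and the constants $c,C>0$ depend only on $\mathcal K$, $\Theta$, $\theta^*$, and the initial block. We write $|\cdot|$ for the Euclidean or Frobenius norm and $\|\cdot\|$ for the operator norm. Abbreviate $\alpha_{j_s}$ to $\alpha_s$, and write $\mathcal I_{j_s}(\theta^*)=v_sv_s^\top$. Define
$$M_t=\Lambda_t(\theta^*),\quad X_t=M_t^{-1}B,\quad \hat X_t=\hat M_t^{-1}B,\quad f_t=\operatorname{tr}(BX_t),\quad \Delta_t=\hat\theta_t-\theta^*,$$
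$$S_t=\sum_{s\le t}\alpha_s\{Y_s-p_{j_s}(\theta^*)\},\qquad Q_t=S_t^\top M_t^{-1}S_t,\qquad \Gamma_t=\sum_{s\le t}\alpha_s\alpha_s^\top.$$
On $\mathcal K\times\Theta$, the weights $w$ lie between positive constants, and $\log w$ is Lipschitz. Hence, for $t\ge n_0$ and $\theta\in\Theta$, we have $cI\preceq c\Gamma_t\preceq\Lambda_t(\theta)\preceq C\Gamma_t$.

We use two published results.

**(P1)** (Abbasi-Yadkori et al., 2011, Theorem 1.) For $\kappa,u>0$, with probability at least $1-e^{-u}$, for all $t$,
$$S_t^\top(\kappa I+\Gamma_t)^{-1}S_t\le\tfrac14\log\det(I+\Gamma_t/\kappa)+u/2.$$
Taking $\kappa=1$ gives $\Pr\{\max_{n_0\le t\le T}Q_t>C(\log T+u)\}\le e^{-u}$.

**(P2)** (Stewart, 1989; Todd, 1990.) If $A$ has full column rank, then $(A^\top DA)^{-1}A^\top D$ is bounded over all positive diagonal matrices $D$.

Under R1, let $n_a$ be the number of items of type $a$ used by time $t$. Applying (P2) to each spanning set of types gives
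$$|M^{-1}\alpha_a|\le C/\max\{n_a,\lambda_{\min}(M_t)\}\tag{A1}$$
whenever $M$ is an average of matrices $\Lambda_t(\theta)$ with $\theta\in\Theta$.

The first lemma holds for every response sequence. Covering arguments serve a related purpose in Freise et al. (2021).

**Lemma A.1.** *For $n_0\le t\le T$, we have $f_t\le C/t$ and $\lambda_{\min}(M_t)\ge c\sqrt\delta\,t$. Under R1, also $|X_t|\le C/t$.*

*Proof.* The denominators in (1) lie between positive constants, the discriminations span $\mathbb R^d$, and an unused item is available near every point of $\mathcal K$. Hence $|\hat X_s^\top\alpha_{s+1}|\ge\gamma|\hat X_s|$ for a constant $\gamma>0$.

We may assume that $t$ exceeds a large constant. Cover the unit sphere of $d\times d$ matrices by finitely many sets of diameter at most $\gamma/(2\max_{\mathcal K}|\alpha|)$. One of these sets contains $\hat X_s/|\hat X_s|$ for at least $ct$ times $s\in[n_0,t)$. Let $\tau$ be the last such time. Each earlier such time $s$ satisfies $|\hat X_\tau^\top\alpha_{s+1}|\ge\gamma|\hat X_\tau|/2$. Thus
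$$ct|\hat X_\tau|^2\le\operatorname{tr}(\hat X_\tau^\top\hat M_\tau\hat X_\tau)=\operatorname{tr}(B\hat X_\tau)\le\sqrt d\,|\hat X_\tau|,$$
and $|\hat X_\tau|\le C/t$. The first two claims follow from $M_t\succeq c\hat M_\tau$ and $|\hat X_\tau|\ge\sqrt\delta/\lambda_{\min}(\hat M_\tau)$. Under R1, (A1) gives $\|M_t^{-1}\hat M_\tau\|\le C$, and $X_t=M_t^{-1}\hat M_\tau\hat X_\tau$. ∎

**Lemma A.2.** *We have $\Delta_t^\top M_t\Delta_t\le CQ_t$ and $|M_t\Delta_t-S_t|\le CQ_t$.*

*Proof.* Let $\tilde M=\int_0^1\Lambda_t(\theta^*+u\Delta_t)\,du$. The score at $\hat\theta_t$ is $\nu=S_t-\tilde M\Delta_t$, and
$$\nu^\top(\theta-\hat\theta_t)\le0\quad\text{for all }\theta\in\Theta.\tag{A2}$$
Since $\Theta$ contains a ball around $\theta^*$, this implies $c|\nu|\le\nu^\top\Delta_t$. Therefore
$$c|\nu|+c\Delta_t^\top M_t\Delta_t\le S_t^\top\Delta_t\le(Q_t\,\Delta_t^\top M_t\Delta_t)^{1/2}.$$
Both terms on the left are thus at most $CQ_t$. Finally, $|(\tilde M-M_t)\Delta_t|\le C\sum_s(\alpha_s^\top\Delta_t)^2\le CQ_t$. ∎

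**Lemma A.3.** *Fix $\epsilon\in(0,1/2]$, and let*
$$\omega=\max_{\epsilon T\le t\le T}\big\{|\Delta_t|+\|M_t^{-1}(\hat M_t-M_t)\|\big\}.$$
*Then $\omega\to0$ in probability. In case (b), there are constants $\omega_r\to0$ with $\Pr(\omega>\omega_r)\le T^{-2}$.*

*Proof.* By Lemma A.1, $\lambda_{\min}(M_t)\ge\lambda_*:=c\epsilon\sqrt\delta\,T$ for $t\ge\epsilon T$. Write $\hat M_t-M_t=\sum_su_sv_sv_s^\top$, where $|u_s|\le C|\alpha_s^\top\Delta_t|$.

In case (b), we use $|M_t^{-1/2}\sum_sa_sv_s|^2\le\sum_sa_s^2$, valid for any scalars $a_s$. For a unit vector $x$, this gives
$$|M_t^{-1}(\hat M_t-M_t)x|^2\le\lambda_*^{-1}\sum_su_s^2(v_s^\top x)^2\le CQ_t/\lambda_*.$$
Also $|\Delta_t|^2\le CQ_t/\lambda_*$. The claim follows from (P1), since $\lambda_*/\log T\to\infty$.

In case (a), let $R_a(n)$ be the centered sum of the first $n$ responses to type $a$. These responses can be taken from an i.i.d. sequence. By (A1),
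$$|\tilde M^{-1}S_t|\le C\sum_a\sup_n\frac{|R_a(n)|}{\max(n,\lambda_*)}.$$
The right side tends to zero in probability by the strong law, since $\lambda_*\to\infty$. When it is small, we may take $\theta=\theta^*+\tilde M^{-1}S_t$ in (A2), which gives $\nu^\top\tilde M^{-1}\nu\le0$. Hence $\Delta_t=\tilde M^{-1}S_t$. Finally, (A1) gives $\|M_t^{-1}(\hat M_t-M_t)\|\le C|\Delta_t|$. ∎

The next lemma replaces (P2) for infinite pools. It is deterministic.

**Lemma A.4.** *Suppose that $\lambda_{\min}(M_T)$ exceeds a large constant, and that $|X_s^\top v_{s+1}|\ge c|X_s|$ for $T/2\le s<T$. Then $|X_T|\le C/T$.*

*Proof.* Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $M_T$. Let $L$ bound all $|v_s|^2$, and put $q_k=\lfloor\lambda_k/(2L)\rfloor$. Then $c\lambda_k\le q_k\le T/2$, and
$$\|M_T-M_s\|\le\lambda_k/2\quad\text{for }s\ge T-q_k.\tag{A3}$$
We show by induction on $k$ that some $t\in[T-q_k,T]$ has $|X_t|\le C/T$. The case $k=d$ proves the lemma, because $X_T=X_t-M_T^{-1}(M_T-M_t)X_t$.

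By the hypothesis and the Sherman–Morrison formula, $f_s-f_{s+1}\ge c|X_s|^2$. The hypothesis also gives $|v_{s+1}|\ge c$, so $q_1\ge cT$. Since $f_{T-q_1}\le C/T$, averaging over the last $q_1$ steps proves the case $k=1$.

Now let $t$ be the time given for $k$. We may assume $t<T-q_{k+1}$, since otherwise $t$ also serves for $k+1$. Let $P$ be the orthogonal projection onto the top $k$ eigenvectors of $M_T$. For $s\in[t,T]$, define
$$Z_s=(PM_sP)^+B,\qquad F_s=f_s-\operatorname{tr}(BZ_s),$$
where $+$ denotes the Moore–Penrose inverse. Then $F_s$ is the minimum of $\operatorname{tr}\{(X_s-Z)^\top M_s(X_s-Z)\}$ over all $Z$ with $PZ=Z$. Choosing $Z=PX_s$ and using $M_s\preceq M_T$ gives
$$0\le F_s\le\lambda_{k+1}|X_s|^2.\tag{A4}$$
By (A3), $\|(PM_sP)^+\|\le2/\lambda_k$ and $\|PM_t(I-P)\|\le\lambda_k/2$. The identities
$$Z_t=PX_t+(PM_tP)^+PM_t(I-P)X_t,\qquad Z_s=Z_t-(PM_sP)^+P(M_s-M_t)Z_t$$
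therefore give $|Z_s|\le4|X_t|$. Applying the Sherman–Morrison formula to both terms of $F_s$, we obtain
$$F_{s+1}-F_s\le-c|X_s|^2+C|X_t|^2.\tag{A5}$$
Thus $F_s$ can increase only when $|X_s|\le C|X_t|$, and then by at most $C|X_t|^2$. Together with (A4), this shows that $F_s\le C\lambda_{k+1}|X_t|^2$ throughout $[t,T]$. Summing (A5) over the last $q_{k+1}$ steps gives $\sum|X_s|^2\le Cq_{k+1}|X_t|^2$. One of these times therefore has $|X_s|\le C/T$. ∎

**Proof of Theorem 4.1.**

*Step 1: the design is optimal.* Let $g_t$ be the maximum of $\operatorname{tr}(X_t^\top\mathcal IX_t)$ over the information matrices $\mathcal I$ at $\theta^*$ of the points of $\mathcal K$. Then $g_t\ge c|X_t|^2$.

For $\epsilon T\le t<T$, we have $|X_t-\hat X_t|\le\omega|\hat X_t|$, and the estimated weights are correct up to a factor $1+O(\omega)$. The second term in the denominator of (1) is $O(1/\lambda_*)=o(1)$. Comparing the chosen item with an unused item near the maximizer gives, for small $\omega$,
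$$|X_t^\top v_{t+1}|^2\ge f_t-f_{t+1}\ge\{1-O(\omega)-o(1)\}\,g_t.\tag{A6}$$
For any $\pi$ with $M(\pi)\succ0$, the Cauchy–Schwarz inequality gives $f_t^2\le g_t\operatorname{tr}\{BM(\pi)^{-1}B\}$. Hence $g_t\ge f_t^2/V(\delta)$, and
$$1/f_{t+1}-1/f_t\ge\{1-O(\omega)-o(1)\}/V(\delta).$$
Sum over $t$ and let $\epsilon\downarrow0$. Since $Tf_T\ge V(\delta)$ always holds, $Tf_T-V(\delta)\to0$ in probability.

*Step 2: linearization.* There is an event $E_r$ of probability at least $1-T^{-2}$ on which $|X_T|\le C/T$. This follows from Lemma A.1 in case (a), and from (A6) and Lemmas A.3 and A.4 in case (b). On $E_r$, Lemma A.2 gives
$$\sqrt T\,B\Delta_T=(TX_T)^\top S_T/\sqrt T+O(Q_T/\sqrt T).\tag{A7}$$

Since $\delta>0$, the infimum $V(\delta)$ is attained at some $\pi^*$. Let $U=M(\pi^*)^{-1}B$, which is nonrandom. First-order optimality gives $\operatorname{tr}(U^\top\mathcal IU)\le V(\delta)$ for every item, and so $|U|\le C$. Put $\bar M=M_T/T$ and $D=TX_T-U$. Then
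$$\operatorname{tr}(D^\top\bar MD)=Tf_T-2V(\delta)+\operatorname{tr}(U^\top\bar MU)\le Tf_T-V(\delta)=o_P(1).\tag{A8}$$
Apply (P1) with $\kappa=\epsilon T$ and $u=\log(1/\epsilon)$. On $E_r$, outside an event of probability $\epsilon$,
$$|D^\top S_T|^2/T\le C\{\epsilon+\operatorname{tr}(D^\top\bar MD)\}\log(1/\epsilon).$$
Hence $D^\top S_T/\sqrt T=o_P(1)$.

We also have $|D|\le C$ on $E_r$, $\mathbb E|S_T|^4\le CT^2$, and $\mathbb EQ_T^2\le C\log^2T$. Off $E_r$, both $\sqrt T\,B\Delta_T$ and $U^\top S_T/\sqrt T$ are $O(\sqrt T)$. Therefore (A7) yields
$$\sqrt T\,B\Delta_T-U^\top S_T/\sqrt T\to0\quad\text{in }L^2.\tag{A9}$$

*Step 3: conclusion.* The martingale $U^\top S_T/\sqrt T$ has bounded predictable covariance $U^\top\bar MU$. By (A8) and $\bar M(U+D)=B$,
$$U^\top\bar MU=BM(\pi^*)^{-1}B+o_P(1),\qquad TBM_T^{-1}B=U^\top\bar MU+o_P(1).$$
Taking expected traces in the first relation and using (A9) gives $T\cdot\mathrm{WMSE}_\delta-V(\delta)\to0$.

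Let $\Sigma_\delta=\{M(\pi^*)^{-1}\}_{II}$. In the same way, $T\cdot\mathrm{MSE}_I-\operatorname{tr}\Sigma_\delta\to0$. Since $V(0)\le\operatorname{tr}\Sigma_\delta\le V(\delta)$, Statement 1 follows.

For Statement 2, note that $cI\preceq\Sigma_\delta\preceq CI$. Consistency of $\hat\theta_T$ gives $T(\hat M_T^{-1})_{II}-\Sigma_\delta=o_P(1)$. The martingale increments in (A9) are $O(T^{-1/2})$. The martingale central limit theorem (Hall & Heyde, 1980, Corollary 3.1) thus applies along every subsequence on which $\Sigma_\delta$ converges. ∎

## Appendix B: Proofs of Theorems 4.2 and 4.3

We begin with three observations about the pools of Section 5.

First, the centered responses $\xi_t=Y_t-\frac12$ are i.i.d. and uniform on $\{\pm\frac12\}$, whichever items are chosen.

Second, $V(0)\le16/H^2$. Indeed, equal weights on the two sharp items of size $H$ give information $H^2/8$ on each of $\theta_1+\theta_d$ and $\theta_d$. In Example 2, add a vanishing weight on ordinary items to make the design nonsingular. It therefore suffices to show that $\liminf T\cdot\mathrm{MSE}_I$ is at least a positive constant that does not depend on large $H$.

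Third, it suffices to treat one small value $C_0=c_0$. Multiplying all nuisance discriminations by $L\ge1$ is a reparametrization that replaces $\delta$ by $\delta/L^2$, enlarges $\Theta$, and preserves $V(0)$. On the events constructed below, the estimates are interior stationary points of a concave log-likelihood, so enlarging $\Theta$ does not affect them.

### Proof of Theorem 4.2

The initial block has $n$ items of type $(1,0)$ and four of type $(0,1)$. Let $E$ be the event that both of the following hold:

- exactly three of the four responses to type $(0,1)$ are correct;
- from the $n$th response on, the logit of the running proportion correct for type $(1,0)$ stays in $[-\frac12,\frac12]$.

By the strong law, we can fix $n\ge4$ so that $\Pr(E)\ge1/8$.

Suppose that $E$ occurs and that the rule has so far chosen only type $(1,0)$. Then $\hat\theta_{1,t}$ is this logit, $\hat\theta_{2,t}=\log3$, and $\hat M_t$ is diagonal with entries of order $t$ and $3/4$. The gain of type $(1,0)$ is at least $c/t^2$, and the gain of type $(0,1)$ is at most $C\delta$. Sharp items have $\alpha^\top\hat\theta_t\ge H/2$, so their gains are at most $CH^2e^{-H/2}(t^{-2}+\delta)$.

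Since $\delta\le c_0/t^2$, type $(1,0)$ is chosen again if $c_0$ is small and $H$ is large. Thus, on $E$, the estimate $\hat\theta_{1,T}$ is the logit of the proportion of heads in $T-4$ fair coin tosses. This logit, multiplied by $\sqrt T$, converges to $\mathcal N(0,4)$. The limit has no atom at zero and $\Pr(E)\ge1/8$. Hence $\liminf T\cdot\mathrm{MSE}_I\ge c$, with $c$ independent of $H$. ∎

### Proof of Theorem 4.3

Let $\mathcal K$ consist of the four segments of Example 2. The items form a dense sequence of distinct points of $\mathcal K$ that begins with the initial block described below. Take $\mathcal J_r$ large enough that $\rho_r\le1/T$. We call the items $(1,1,\varepsilon)$ family $g=+1$ and the items $(0,1,\varepsilon)$ family $g=-1$.

All constants in this proof are absolute, and $\tilde O(x)$ means $O(x\log^Ct)$. We first choose a large number $A$. We then choose the initial length $t_0$ large in terms of $A$, and finally let $T$ be large. Put
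$$h_t=t^{-1/2}(\log t)^{1/8}.$$

**Step 0: the initial block and the state.** Let $t_0=8n$, $n'=\lceil A\sqrt n\rceil$, and $a=\log\{(n+n')/(n-n')\}$, so that $a\approx2A/\sqrt n$. From each family, take $2n$ items with $\varepsilon=1+a$ and $2n$ items with $\varepsilon=1-a$.

We condition on one response pattern in which these cells have $n+n'$ and $n-n'$ correct answers, respectively. It has probability $p_0=2^{-t_0}$ and gives $\hat\theta_{t_0}=(0,-1,1)$. Now perturb the values of $\varepsilon$ by an arbitrarily small amount to make them distinct. The quantities defined next depend continuously on this perturbation.

Suppose that the first $t$ items are ordinary, with families $g_s$ and third coordinates $\varepsilon_s$. Let $x_s=\alpha_s^\top\hat\theta_t$ and $w_s=w(x_s)$. For family $g$, let $n_g$ be its number of items, $N_g$ the sum of its weights $w_s$, and $m_g$ the $w_s$-weighted mean of its $\varepsilon_s$. Define
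$$d_s=\varepsilon_s-m_{g_s},\qquad\lambda=\sum_sw_sd_s^2,\qquad z=\hat\theta_{3,t},\qquad y=\frac{t(m_+-m_-)}{8\lambda},\qquad\varphi=\frac{\delta t^2(1+m_-^2)}{64\lambda^2}.$$
Let $\ell=\ell_t$ be the unweighted within-family sum of squares of the $\varepsilon_s$. It is nondecreasing in $t$, and $\ell_{t_0}\approx32A^2$.

In the coordinates
$$(\theta_1+\theta_2+m_+\theta_3,\ \ \theta_2+m_-\theta_3,\ \ \theta_3),\tag{B1}$$
the matrix $\hat M_t$ becomes $\operatorname{diag}(N_+,N_-,\lambda)$. Let $(\eta_+,\eta_-,z)$ be the coordinates of $\hat\theta_t$, so that $x_s=\eta_{g_s}+zd_s$.

With $\bar s=\max(s,t_0)$, let $(\mathrm H_t)$ be the statement that the first $t$ items are ordinary and
$$\tfrac12\le z\le2,\qquad|\eta_\pm|,|y|\le\frac{\log t}{\sqrt t},\qquad|d_s|\le\frac{\log\bar s}{\sqrt{\bar s}}\ \ (s\le t),\qquad|n_+-n_-|\le\log^2t,\qquad\varphi\le\tfrac1{100}.$$
It holds at $t_0$, where moreover $|y|,|d_s|\le h_{t_0}$ and $n_+=n_-$. We will show that, with conditional probability at least $1/2$, it holds up to time $T$.

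Under $(\mathrm H_t)$, the estimate is interior, every $w_s$ is close to $1/4$, and $m_\pm$ is close to $1$. Also,
$$\sum|d_s|=\tilde O(\sqrt t),\qquad\sum|d_s|^3+\sum|x_s|^3=O(1),\qquad A^2\le\lambda\asymp\ell=\tilde O(1).$$
Since $w_s=\frac14+O(x_s^2)$,
$$N_g=n_g/4+O(t\eta_g^2+\ell)=t/8+\tilde O(1),\qquad\sum_{g_s=g}d_s=4\sum_{g_s=g}(\tfrac14-w_s)d_s=O(1).\tag{B2}$$

Let $W_t=\sum_{s\le t}\xi_s$ and $W_t^*=\sum_{s\le t}g_s\xi_s$, where $g_s=1$ for sharp items. Both vanish at $t_0$ and are afterwards simple random walks with steps $\pm\frac12$. The likelihood equations give $\sum_{g_s=g}\xi_s=\frac14\sum_{g_s=g}x_s+O(1)$. Hence
$$\eta_g=4(W_t+gW_t^*)/t+\tilde O(1/t).\tag{B3}$$

In Steps 1 and 2, we assume $(\mathrm H_t)$ with $t<T$.

**Step 1: the selected item.** For a candidate in family $g$, write $D=\varepsilon-m_g$ and $x=\eta_g+zD$. In the coordinates (B1), its gain (1) is
$$G=\frac{\{g/N_g-D(m_+-m_-)/\lambda\}^2+\delta\{\mathbf 1_{(g=-1)}/N_g-Dm_-/\lambda\}^2+\delta D^2/\lambda^2}{2+2\cosh x+1/N_g+D^2/\lambda}.$$
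Since $\varphi\le1/100$ implies $\delta=\tilde O(t^{-2})$,
$$N_g^2G=\frac{1-2gDy+\varphi D^2+\tilde O(|D|/t+t^{-2})}{2+2\cosh x+1/N_g+D^2/\lambda}.$$
An unused item with $|D|\le1/T$ has $N_g^2G\ge\frac14-\tilde O(1/t)$.

Sharp items have $\alpha^\top\hat\theta_t\ge H/3$. Moreover $|\hat M_t^{-1}B|=O(1/t+\sqrt\delta/\lambda)=O(1/t)$. Their gains are therefore $O(H^2e^{-H/3}/t^2)$, and they are not chosen once $H$ exceeds an absolute constant.

Compare the best item in family $g$ with one having $|D|\le1/T$. Using $2+2\cosh x\ge4+x^2$, we get
$$x^2/4\le2|Dy|+D^2/100+\tilde O(1/t).$$
Since $x^2\ge D^2/8-\eta_g^2$, the best item has $D=\tilde O(t^{-1/2})$. In this range,
$$\log(4N_g^2G)=-\frac1{4N_g}-2gDy+\varphi D^2-\frac{x^2+D^2/\lambda}{4}+\tilde O(t^{-3/2}).$$
The main part is a quadratic in $D$ with leading coefficient $-k/4$, where $k=z^2+1/\lambda-4\varphi\in[\frac15,5]$. An unused item lies within $1/T$ of its maximizer. Hence the selected item satisfies
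$$kD=-z\eta_g-4gy+\tilde O(t^{-3/4}).\tag{B4}$$
Comparing the best gains of the two families and using (B2), the selected family $g$ satisfies
$$n_g-n_{-g}\le C\{\ell+t(\eta_+^2+\eta_-^2+y^2)\}.\tag{B5}$$

**Step 2: the update.** From now on, $g$, $D$, and $x$ refer to the selected item, $\xi=\xi_{t+1}$, and primes denote values at time $t+1$. Let $(a_+,a_-,z'-z)$ be the coordinates (B1) of $\hat\theta_{t+1}-\hat\theta_t$.

The new score at $\hat\theta_t$ is $\alpha_{t+1}\{\xi-x/4+O(|x|^3)\}$. Strong concavity of the log-likelihood gives
$$N_+a_+^2+N_-a_-^2+\lambda(z'-z)^2\le C(1/N_g+D^2/\lambda).$$
Thus $a_\pm=\tilde O(1/t)$ and $z'-z=\tilde O(t^{-1/2})$, and the new estimate is interior. Since $x_s'-x_s=a_{g_s}+d_s(z'-z)$,
$$\sum_{s\le t}|d_s|(x_s'-x_s)^2=O\{(z'-z)^2\}+\tilde O(t^{-3/2}).\tag{B6}$$
Expand the third likelihood equation around $\hat\theta_t$. Its linear term is $\lambda(z'-z)$, because $\sum w_sd_s=0$ in each family. Its remainder from the first $t$ items is bounded by (B6), and $\alpha_{t+1}^\top(\hat\theta_{t+1}-\hat\theta_t)=\tilde O(1/t)$. We obtain
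$$z'-z=\frac{D(\xi-x/4)}{\lambda}+O(D^2/\lambda^2)+\tilde O(t^{-3/2}).\tag{B7}$$

For each family $f$, let $u_f=\sum_{g_s=f}\dot w(x_s)d_s^2$, where $\dot w$ is the derivative of $w$. This quantity is known before the response. It is $O(1)$, because $|\dot w(x)|\le C|x|$. A Taylor expansion of the weights, with (B6), gives
$$N_f'(m_f'-m_f)=\sum_{s\le t,\,g_s=f}(w_s'-w_s)d_s+\mathbf 1_{(f=g)}w_{t+1}'D=u_f(z'-z)+\mathbf 1_{(f=g)}\frac D4+\tilde O(1/t).$$
The old weights change by a factor $1+\tilde O(t^{-1/2})$, and $\sum|w_s'-w_s|=\tilde O(1)$. Hence $\lambda'=\lambda\{1+\tilde O(t^{-1/2})\}$ and $N_f'=t/8+\tilde O(1)$. With $u=u_+-u_-$, it follows that
$$y'-y=\frac{gD}{4\lambda}+\frac{uD\xi}{\lambda^2}+\tilde O(1/t),\tag{B8}$$
$$|m_f'-m_f|\le C|D|/t+\tilde O(t^{-2}),\qquad\eta_f'-\eta_f=\tilde O(1/t).\tag{B9}$$
By (B2), the weighted and unweighted means differ by $O(1/t)$. Therefore
$$\ell'-\ell=D^2+\tilde O(t^{-3/2}).\tag{B10}$$

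The key point is a cancellation. By (B4),
$$zx=-4gy+O\{(\varphi+1/\lambda)|D|\}+\tilde O(t^{-3/4}).$$
So the leading drift of $z^2/2$ in (B7) is $gDy/\lambda$. By (B8), this is also the leading drift of $2y^2$. Thus $\Psi=z^2/2-2y^2$ satisfies
$$\Psi'-\Psi=\Big(z-\frac{4uy}{\lambda}\Big)\frac{D\xi}{\lambda}+O\Big(\frac{D^2}{\lambda^2}+\frac{\varphi D^2}{\lambda}\Big)+\tilde O(t^{-5/4}).\tag{B11}$$

**Step 3: three likely events.** Until $(\mathrm H_t)$ first fails, (B10) and $\lambda\asymp\ell$ give
$$\sum D^2/\lambda^2\le C/A^2.\tag{B12}$$
Let $E$ be the intersection of the following events.

1. $|W_t|,|W_t^*|\le th_t$ for all $t\in[t_0,T]$.
2. The martingale formed by the first term of (B11), stopped when $(\mathrm H_t)$ first fails, stays within $\pm1/10$.
3. $\sum W_s^2/s^2\ge(\log T)/20$ over each of $[T^{1/4},T^{1/2}]$ and $[T^{1/2},T^{3/4}]$.

The probability of the first event tends to one as $t_0\to\infty$, by the law of the iterated logarithm. The second has probability at least $1-C/A^2$, by (B12) and Doob's inequality. Each sum in the third has mean asymptotic to $(\log T)/16$. Its variance is $O(\log T)$, because $\operatorname{Cov}(W_s^2,W_{s'}^2)=O(s^2)$ for $s\le s'$. Thus $E$ has conditional probability at least $1/2$.

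In Steps 4–6, assume that $E$ occurs and that $(\mathrm H_s)$ holds for all $s\in[t_0,t]$. We prove $(\mathrm H_{t+1})$.

**Step 4: sharper bounds.** By (B3) and (B9), $|\eta_\pm|\le Ch_s$ at all times $s\le t+1$. Substituting (B4) into (B8), and using that $\lambda\ge A^2$ is large, gives at time $s$
$$|y'|\le\Big(1-\frac1{6\lambda}\Big)|y|+\frac{Ch_s}{\lambda}.$$
Since $h_{s+1}\ge(1-1/s)h_s$ and $\lambda$ is at most polylogarithmic in $s$, induction gives $|y|\le Ch_s$ up to time $t+1$.

Then (B4) gives $|D|\le Ch_s$, and (B10) gives $\ell_s\le C\{A^2+(\log s)^{5/4}\}$. Summing (B9) and using $\sum_{s'\ge s}h_{s'}/s'\le Ch_s$, we get $|d_s|\le Ch_{\bar s}$ at all times up to $t+1$. Finally, (B5) and the monotonicity of $\ell$ give
$$|n_+-n_-|\le C\{\ell_s+(\log s)^{1/4}\}\quad\text{at all times }s\le t+1.\tag{B13}$$
For large $t_0$, these bounds imply every part of $(\mathrm H_{t+1})$ except the conditions on $\varphi$ and $z$.

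**Step 5: the information grows.** We claim that, if $t\ge\lfloor T^{3/4}\rfloor$, then
$$\ell_{\lfloor T^{3/4}\rfloor}\ge c\log T.\tag{B14}$$
Divide $[T^{1/4},T^{3/4}]$ into consecutive blocks. A block starting at time $s$ has length $q=\lceil C_1\{\ell_s+(\log T)^{1/4}\}\rceil$, which is polylogarithmic in $s$. If $C_1$ is a large constant, (B13) shows that each family is chosen at least $q/3$ times in the block.

Within the block, $z\eta_\pm$ varies by $\tilde O(1/s)$. By (B8), $y$ varies by at most $C\ell_s^{-1}\sum|D|+\tilde O(1/s)$, where the sum runs over the block. Add (B4) at a time when family $+1$ is chosen to (B4) at a time when family $-1$ is chosen. The terms in $y$ cancel up to this variation. Averaging over all such pairs and using (B3), we obtain
$$\frac{|W_s|}{s}\le C\Big(\frac1q+\frac1{\ell_s}\Big)\sum_{\text{block}}|D|+\tilde O(s^{-3/4}).$$
The ratio $W_{s'}/s'$ varies by $\tilde O(1/s)$ within the block. The Cauchy–Schwarz inequality therefore gives
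$$\sum_{s'\in\text{block}}\frac{W_{s'}^2}{s'^2}\le C\Big(1+\frac{(\log T)^{1/4}}{\ell_s}\Big)^2\sum_{\text{block}}D^2+\tilde O(s^{-3/2}).$$
Incomplete blocks contribute $o(1)$ to the sums in the third event.

Summing over $[T^{1/4},T^{1/2}]$ and using (B10) gives $\ell_{\lfloor T^{1/2}\rfloor}\ge c(\log T)^{1/2}$. On $[T^{1/2},T^{3/4}]$, the factor in parentheses is therefore bounded. Summing over this second range proves (B14).

**Step 6: closing the induction.** Recall that $\delta\le c_0T^{-2}\log^2T$. At times $s\le T^{3/4}$, we have $\varphi\le CT^{-1/2}\log^2T$. At later times $s\le t+1$, (B14) gives $\varphi\le Cc_0(s/T)^2$. Hence $\varphi\le1/100$ at time $t+1$ if $c_0$ is a small absolute constant.

These bounds, with (B14) and $|D|\le Ch_s$, also give
$$\sum_{s\le t}\frac{\varphi D^2}{\lambda}\le o(1)+\frac C{\log T}\sum_{s\le T}\Big(\frac sT\Big)^2h_s^2=o(1)\quad\text{as }T\to\infty.$$
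Now sum (B11), using (B12) and the second event. For large $A$, $t_0$, and $T$, the value of $\Psi$ stays within $1/5$ of $1/2$ up to time $t+1$. Since $y$ and the increments of $z$ are small, $z\in[\frac12,2]$ at time $t+1$. This proves $(\mathrm H_{t+1})$.

**Step 7: conclusion.** On $E$, the statement $(\mathrm H_T)$ holds. Hence $\hat\theta_{3,T}\ge1/2$. By (B1) and (B14), $\lambda_{\min}\{\Lambda_T(\theta^*)\}\ge c\log T$. This is Statement 2 with $p=p_0/2$.

Moreover, (B3) gives
$$\hat\theta_{1,T}=\eta_+-\eta_--(m_+-m_-)z=8W_T^*/T+O(T^{-1}\log^CT)\quad\text{on }E.$$
Conditionally on the initial responses, $W_T^*/\sqrt T$ converges to $\mathcal N(0,1/4)$, and $E$ has probability at least $1/2$. Therefore $\liminf T\cdot\mathrm{MSE}_I\ge cp_0$. Neither $c$ nor $p_0$ depends on $H$, while $V(0)\le16/H^2$. Taking $H$ large proves Statement 1. ∎
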